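# THE OPTIMAL EXACT PENALTY CONSTANT FOR ROBUST MULTICLASS FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the selection of $K$ features by $\ell_{2,1}$-regression under an $\ell_{2,0}$-constraint. For a training matrix $X$ with $m$ instances in $c$ classes and a regularization parameter $\gamma$, An, Dong and Qin proved that a difference of two matrix norms is an exact penalty once its weight exceeds $m\|X\|_\infty-\gamma$. We first establish an inequality for the residuals of a low-rank fit to a label matrix. We then use it to replace $m$ by an explicit constant $\Theta$, which is strictly smaller whenever $K\le c-2$. In this range and for classes of equal size, $\Theta$ is the best possible constant, and $\Theta/m$ has order $K/c+K^{1/4}/\sqrt c$. The result also covers local minimizers, for which $\Theta$ is optimal within a factor $e^{1/(4\sqrt K)}$ for arbitrary class sizes. Finally, we show that $m$ cannot be lowered when $c\le K<m$ and each class has at least three instances.

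**Keywords.** Feature selection; $\ell_{2,0}$-norm constraint; Exact penalty; Trimmed lasso; Best constant.

## 1. INTRODUCTION

Embedded methods for multiclass feature selection fit a linear model to the class labels and keep the features whose coefficient rows do not vanish. Nie et al. [2] made such a fit robust by using the $\ell_{2,1}$-norm as both loss and regularizer. Cai et al. [3] prescribed the number $K$ of nonzero rows. An, Dong and Qin [1] combined the two models and moved the cardinality constraint into the objective with a weight $\rho$. Their exact penalty theorem [1, Theorem 3.1] states that every solution of the penalized problem solves the constrained one if
$$\rho>m\|X\|_\infty-\gamma. \tag{1.1}$$
They also report that smaller weights often give better results. It is therefore natural to ask how far the constant $m$ can be reduced.

The penalty in [1] is the row-wise form of the trimmed lasso. Exactness at global minimizers was studied by Gotoh, Takeda and Tono [4] for smooth losses, by Bertsimas, Copenhaver and Mazumder [5] for least squares, and by Lu, Li and Xiang [7] for Lipschitz losses. Amir, Basri and Nadler [6] treated local minimizers for the Euclidean loss and its square. The closest general result is due to Yagishita and Gotoh [8, Lemma 6], who obtain exactness at directional stationary points when the weight dominates the directional derivatives of the loss. Applied to one row at a time, their argument gives the condition
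$$\rho>\max_j\|x^j\|_1-\gamma, \tag{1.2}$$
where $x^j$ is the $j$th feature. To our knowledge, this is the best threshold available for the model. It comes from the Lipschitz constant of the loss, it does not involve $K$ or the labels, and it equals (1.1) for features with entries $\pm1$.

In this paper, we go below the Lipschitz constant. A model with $K$ features has its fitted values in a $K$-dimensional subspace of $\mathbb R^c$, while the labels of different classes are orthogonal. This prevents the residuals of an optimal fit from lining up along one direction, and we measure how close to that they can come.

**Paper's Contributions:**

- We replace $m$ in (1.1) by an explicit constant $\Theta$, and $\|x^j\|_1$ in (1.2) by the sum of the $\Theta$ largest absolute entries of $x^j$. No assumption on $X$ is needed. For $K\le c-2$ we have $\Theta<m$, and for classes of equal size
$$\Theta=\frac mc\left(K+\sqrt{\frac{c-2K+\sqrt{(c-2K)^2+4K(c-K)^2}}{2}}\right). \tag{1.3}$$
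For fixed $K$, the gain over $m$ is a factor of order $\sqrt c$.
- We prove that (1.3) is the best possible constant, even for global minimizers. For unequal classes, we determine the best constant for local minimizers within a factor $e^{1/(4\sqrt K)}<1.29$.
- We show that the restriction $K\le c-2$ is inherent, in the sense of Theorem 5.2.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_c$ for the standard basis of $\mathbb R^c$, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_C$ for the indicator vector of a set $C$. The rows of a matrix $W$, viewed as column vectors, are $w^j$. We put $\|W\|_{2,1}:=\sum_j\|w^j\|$, and $\|W\|_{2,0}$ counts the nonzero rows.

The training matrix $X\in\mathbb R^{n\times m}$ has columns $x_i$, rows $x^j$ and largest absolute entry $\|X\|_\infty$. The instances are partitioned into $c\ge2$ classes $C_1,\dots,C_c$ of sizes $m_1\ge\dots\ge m_c\ge1$. The label matrix $Y\in\mathbb R^{m\times c}$ has rows $y_i=e_k$ for $i\in C_k$.

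**Paper's organization:** Section 2 introduces the problems and the constant $\Theta$. The residual inequality is proved in Section 3 and applied to exact penalization in Section 4. Section 5 contains the lower bounds.

## 2. PROBLEM FORMULATIONS

Let $1\le K<n$, $\gamma\ge0$ and $\rho>0$. The model of [1] is
$$\min_W\ \mathcal G(W):=\|X^\top W-Y\|_{2,1}+\gamma\|W\|_{2,1}\quad\text{subject to}\quad\|W\|_{2,0}\le K, \tag{2.1}$$
where $W\in\mathbb R^{n\times c}$. Let $\mathcal H_K(W)$ be the sum of the $n-K$ smallest row norms of $W$; in the notation of [1], this is $\|W\|_{2,1}-\|W\|_{K,21}$. It vanishes exactly on the feasible set of (2.1). The penalized problem is
$$\min_W\ \mathcal F(W):=\mathcal G(W)+\rho\,\mathcal H_K(W). \tag{2.2}$$

As in [5, 8], we write $\mathcal F$ as a minimum of convex functions:
$$\mathcal F=\min_{|S|=K}\mathcal F_S,\qquad \mathcal F_S(W):=\mathcal G(W)+\rho\sum_{j\notin S}\|w^j\|.$$
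Each $\mathcal F_S$ is a norm of an affine function of $W$, so it attains its minimum. Hence so does $\mathcal F$.

We call $W$ *stationary* if it minimizes some $\mathcal F_S$ with $\mathcal F_S(W)=\mathcal F(W)$. Since $\mathcal F_S$ is convex and $\mathcal F_S\ge\mathcal F$, all local minimizers and all directional stationary points of $\mathcal F$ are stationary.

**Definition 2.1.** If $K\ge c-1$, set $\Theta:=m$. If $K\le c-2$, put
$$M:=\sum_{k\le K}m_k,\qquad R:=\sum_{k>K}m_k,\qquad Q:=\Big(\sum_{k\le K}m_k^2\Big)^{1/2},\qquad s:=m_{K+1}.$$
For $0\le g<R^2$, let $T(g)$ be the unique positive root of
$$T^4+(Q^2-g)T^2=Q^2R^2, \tag{2.3}$$
and set
$$\Theta:=M+T(sR).$$

For $K\le c-2$ we have $s<R$ and $s\le Q$. At $T=R$, the left side of (2.3) exceeds the right side by $R^2(R^2-g)>0$. Thus $T(g)<R$ and $\Theta<m$.

If all classes have size $s$ and $N:=c-K\ge2$, then $\Theta=s(K+\tau)$, where $\tau>0$ solves
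$$\tau^4+(K-N)\tau^2=KN^2. \tag{2.4}$$
This is (1.3). The number $t=\tau^2/N$ satisfies $t^2-t=K-Kt/N<K$, and so
$$\tau^2<N\,\frac{1+\sqrt{1+4K}}2. \tag{2.5}$$

For $x\in\mathbb R^m$, we define
$$\|x\|_{[\Theta]}:=\max\Big\{\langle a,x\rangle\ \Big|\ \|a\|_\infty\le1,\ \|a\|_1\le\Theta\Big\}.$$
This is the sum of the $\lfloor\Theta\rfloor$ largest absolute entries of $x$, plus the fraction $\Theta-\lfloor\Theta\rfloor$ of the next one. It is at most $\min\{\Theta\|x\|_\infty,\|x\|_1\}$.

## 3. AN INEQUALITY FOR THE RESIDUALS OF A LOW-RANK FIT

In the following proposition, $z_i$ plays the role of a fitted value and $u_i$ that of a normalized residual. Condition (3.1) will come from the optimality of the fit.

**Proposition 3.1.** *For $i=1,\dots,m$, let $z_i,u_i\in\mathbb R^c$ and $r_i\ge0$ satisfy $y_i-z_i=r_iu_i$ and $\|u_i\|\le1$. Suppose that the $z_i$ span a subspace of dimension at most $K$. If $h\in\mathbb R^c$ is a unit vector with*
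$$\sum_{i=1}^m\langle z_i,h\rangle\langle u_i,h\rangle\ge0, \tag{3.1}$$
*then $\sum_{i=1}^m|\langle u_i,h\rangle|\le\Theta$.*

*Proof.* Put $a_i:=|\langle u_i,h\rangle|\in[0,1]$. The claim is trivial for $K\ge c-1$, so let $K\le c-2$ and $T:=T(sR)$.

*Step 1: weights.* Choose a subspace $E$ of dimension $c-K$ orthogonal to all $z_i$. Let $P$ be the orthogonal projection onto $E$, and let $q_k:=\|Pe_k\|$. The numbers $q_k^2$ lie in $[0,1]$ and add up to $c-K$. Hence $\sum_kq_k^2\min\{m_k,s\}$ is at least the sum of the $c-K$ smallest numbers $\min\{m_k,s\}$, which is $R$. We can therefore choose $p_1,\dots,p_c$ with
$$0\le p_k\le q_k^2\min\{m_k,s\},\qquad\sum_kp_k=R.$$
For $i\in C_k$, set $\lambda_i:=p_k/m_k$. Then $\lambda_i\le q_k\le1$ and $\sum_i\lambda_i=R$. With $A:=\sum_i\lambda_ia_i$, we have
$$\sum_ia_i\le\sum_i(1-\lambda_i)+A=M+A.$$
It remains to prove that $A\le T$.

From now on, sums containing $\lambda_i$ run over the indices with $\lambda_i>0$. For such an index $i\in C_k$, we have $r_iPu_i=Pe_k\ne0$. Thus
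$$\chi_i:=\|Pu_i\|\in(0,1],\qquad r_i=\frac{q_k}{\chi_i}\ge\frac{\lambda_i}{\chi_i}. \tag{3.2}$$
Let $D:=\sum_i\lambda_i\chi_i^2$.

*Step 2: a consequence of the rank condition.* Write $h=\alpha f+h'$, where $f\in E$ is a unit vector, $\alpha\ge0$ and $h'\perp E$. Put $\beta:=\|h'\|$, so that $\alpha^2+\beta^2=1$. For $i\in C_k$ with $\lambda_i>0$, we have $\langle u_i,f\rangle=f_k/r_i=\chi_if_k/q_k$, and hence
$$a_i\le\alpha\chi_i\frac{|f_k|}{q_k}+\beta\sqrt{1-\chi_i^2}.$$
Moreover, $\sum_{k:\,p_k>0}p_kf_k^2/q_k^2\le s$. The Cauchy–Schwarz inequality gives $A\le\alpha\sqrt{sD}+\beta\sqrt{R(R-D)}$, and therefore
$$A^2\le sD+R(R-D)=R^2-(R-s)D. \tag{3.3}$$

*Step 3: a consequence of (3.1).* Let $b_k:=m_k^{-1}\sum_{i\in C_k}a_i^2\in[0,1]$. By (3.1) and the Cauchy–Schwarz inequality,
$$\sum_ir_ia_i^2=\sum_i\langle y_i-z_i,h\rangle\langle u_i,h\rangle\le\sum_k|h_k|\sum_{i\in C_k}a_i\le\Big(\sum_km_k^2b_k\Big)^{1/2}.$$
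For $k\le K$, we have $m_k^2-sp_k\ge0$. For $k>K$, the number $m_k^2-sp_k$ is at most $s(m_k-p_k)$, which is nonnegative. It follows that
$$\sum_k(m_k^2-sp_k)b_k\le\sum_{k\le K}(m_k^2-sp_k)+\sum_{k>K}s(m_k-p_k)=Q^2.$$
Since $\sum_kp_kb_k=\sum_i\lambda_ia_i^2$, we obtain from (3.2) that
$$\sum_i\frac{\lambda_ia_i^2}{\chi_i}\le\Big(Q^2+s\sum_i\lambda_ia_i^2\Big)^{1/2}. \tag{3.4}$$

*Step 4: combining the two estimates.* Define
$$\chi:=\frac T{\sqrt{T^2+Q^2}},\qquad B:=\frac{T^2}{R\chi},\qquad\varepsilon:=\frac s{2B}.$$
Equation (2.3) reads $T^2(T^2+Q^2)=sRT^2+Q^2R^2$. Dividing it by $T^2+Q^2$ and by $R^2$, respectively, we get
$$T^2=R^2-(R-s)R\chi^2,\qquad B^2=Q^2+sB\chi. \tag{3.5}$$
If $D\ge R\chi^2$, then (3.3) and (3.5) give $A\le T$. Assume now that $D<R\chi^2$.

Since $B\ge Q\ge s$, we have $\varepsilon\le1/2$. We also have
$$\varepsilon(1+2\chi)\le1. \tag{3.6}$$
This is clear if $B\ge2s$. Otherwise, it follows from $B-s\chi=Q^2/B>s/2$.

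Let $\varphi(t):=t/(1-\varepsilon t)$. For $t\in[0,1]$, a direct computation and (3.6) show that
$$\varphi(\chi)+\frac{t^2-\chi^2}{2\chi(1-\varepsilon\chi)^2}-\varphi(t)=\frac{(t-\chi)^2\big(1-\varepsilon(t+2\chi)\big)}{2\chi(1-\varepsilon\chi)^2(1-\varepsilon t)}\ge0.$$
Taking $t=\chi_i$, summing with the weights $\lambda_i$ and using $D<R\chi^2$, we find
$$\sum_i\lambda_i\varphi(\chi_i)\le R\varphi(\chi). \tag{3.7}$$

Next, apply the inequality $\sqrt v\le(B^2+v)/(2B)$ to the right side of (3.4). Together with (3.5), this yields
$$\sum_i\frac{\lambda_ia_i^2}{\varphi(\chi_i)}=\sum_i\lambda_ia_i^2\Big(\frac1{\chi_i}-\varepsilon\Big)\le\frac{B^2+Q^2}{2B}=B(1-\varepsilon\chi). \tag{3.8}$$
By the Cauchy–Schwarz inequality, (3.7) and (3.8),
$$A^2\le R\varphi(\chi)\,B(1-\varepsilon\chi)=RB\chi=T^2.\qquad\square$$

## 4. EXACT PENALIZATION BELOW THE LIPSCHITZ CONSTANT

In this section, we solve the problem on a fixed set of features and show that its multipliers exclude all other features. This is the standard dual certificate argument for the lasso; see, e.g., [10]. The new ingredient is the bound on the multipliers given by Proposition 3.1.

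The algorithm of [1] works with Nesterov's smoothing [9] of $\mathcal G$, which we treat at the same time. For $\mu\ge0$, let
$$\phi_\mu(v):=\max_{\|u\|\le1}\Big\{\langle v,u\rangle-\frac\mu2\|u\|^2\Big\},\qquad \mathcal G_\mu(W):=\sum_i\phi_\mu(y_i-W^\top x_i)+\gamma\sum_j\phi_\mu(w^j).$$
Then $\mathcal G_0=\mathcal G$. The function $\phi_\mu$ is convex, nonnegative and coercive, and it vanishes at $0$. Its subgradients satisfy
$$u\in\partial\phi_\mu(v)\quad\Longrightarrow\quad\|u\|\le1\ \text{ and }\ v=\max\{\mu,\|v\|\}\,u. \tag{4.1}$$
Throughout this section,
$$\Lambda:=\max_j\|x^j\|_{[\Theta]}.$$

**Proposition 4.1.** *Let $\mu\ge0$ and $|S|=K$. Then $\mathcal G_\mu$ has a minimizer $\widehat W$ among the matrices whose rows outside $S$ vanish, and for every $W\in\mathbb R^{n\times c}$,*
$$\mathcal G_\mu(W)\ge\mathcal G_\mu(\widehat W)+\sum_{j\notin S}\big(\gamma\phi_\mu(w^j)-\Lambda\|w^j\|\big). \tag{4.2}$$

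*Proof.* The minimum is attained because $\mathcal G_\mu$ is a continuous coercive function of an affine image of $W$. Put $z_i:=\widehat W^\top x_i$. These vectors lie in the span of the $K$ rows $\widehat w^j$, $j\in S$.

The optimality condition provides $u_i\in\partial\phi_\mu(y_i-z_i)$ and $v_j\in\partial\phi_\mu(\widehat w^j)$ such that the matrix $U$ with rows $u_i$ satisfies
$$U^\top x^j=\gamma v_j\quad\text{for }j\in S. \tag{4.3}$$
By (4.1), $\widehat w^j$ is a nonnegative multiple of $v_j$. Hence, for every unit vector $h$,
$$\sum_i\langle z_i,h\rangle\langle u_i,h\rangle=\sum_{j\in S}\langle\widehat w^j,h\rangle\langle U^\top x^j,h\rangle=\gamma\sum_{j\in S}\langle\widehat w^j,h\rangle\langle v_j,h\rangle\ge0.$$
The other hypotheses of Proposition 3.1 also follow from (4.1). Thus $\|Uh\|_1\le\Theta$, while $\|Uh\|_\infty\le1$. Taking the supremum of $\langle Uh,x\rangle$ over $h$, we obtain
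$$\|U^\top x\|\le\|x\|_{[\Theta]}\quad\text{for all }x\in\mathbb R^m. \tag{4.4}$$

The subgradient inequalities give
$$\sum_i\phi_\mu(y_i-W^\top x_i)\ge\sum_i\phi_\mu(y_i-z_i)-\sum_{j=1}^n\langle U^\top x^j,w^j-\widehat w^j\rangle$$
and
$$\gamma\phi_\mu(w^j)\ge\gamma\phi_\mu(\widehat w^j)+\langle\gamma v_j,w^j-\widehat w^j\rangle\quad\text{for }j\in S.$$
When we add them, the linear terms with $j\in S$ cancel by (4.3). Each term with $j\notin S$ is at least $-\Lambda\|w^j\|$ by (4.4). This proves (4.2). $\square$

We can now state the main result.

**Theorem 4.1.** *Suppose that $\rho>0$ satisfies $\rho>\rho_*:=\Lambda-\gamma$. This holds in particular if*
$$\rho>\Theta\|X\|_\infty-\gamma.$$
*Let $v_*$ be the optimal value of (2.1). Then:*

(i) *$\mathcal F(W)\ge v_*+(\rho-\rho_*)\mathcal H_K(W)$ for all $W$.*

(ii) *Problems (2.1) and (2.2) have the same solutions.*

(iii) *Every stationary point of (2.2), and hence every local minimizer, has at most $K$ nonzero rows.*

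*Proof.* Proposition 4.1 with $\mu=0$ gives, for each $S$ and the corresponding $\widehat W$,
$$\mathcal F_S(W)\ge\mathcal F_S(\widehat W)+(\rho-\rho_*)\sum_{j\notin S}\|w^j\|. \tag{4.5}$$
Here $\mathcal F_S(\widehat W)=\mathcal G(\widehat W)\ge v_*$. Choosing for $S$ the indices of $K$ longest rows of $W$, we get (i). Since $\mathcal F=\mathcal G$ on the feasible set and $\mathcal H_K>0$ outside it, (ii) follows from (i). Finally, by (4.5), every minimizer of $\mathcal F_S$ vanishes outside $S$, which gives (iii). $\square$

**Corollary 4.1.** *For every $\mu>0$, assertions (i)–(iii) remain true for $\rho>\Lambda$ if $\mathcal G$ is replaced by $\mathcal G_\mu$ in both problems and $\rho_*$ is replaced by $\Lambda$.*

*Proof.* Drop the nonnegative terms $\gamma\phi_\mu(w^j)$ in (4.2) and repeat the preceding proof. $\square$

**Remark 4.1.** The threshold $\rho_*$ never exceeds the one in (1.2). It is strictly smaller if every feature has more than $\Theta$ nonzero entries.

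For equal classes and $K\le c-2$, the ratio $\Theta/m=(K+\tau)/c$ lies between two absolute positive multiples of $K/c+K^{1/4}/\sqrt c$. The upper bound follows from (2.5). For the lower bound, (2.4) gives $\tau^2\ge N\sqrt K\ge c\sqrt K/2$ when $N\ge K$, while $K/c>1/2$ when $N<K$. Table 1 lists some values.

TABLE 1. The ratio $\Theta/m$ for classes of equal size.

| | $K=1$ | $K=5$ | $K=10$ |
|---|---|---|---|
| $c=26$ | 0.281 | 0.479 | 0.666 |
| $c=100$ | 0.136 | 0.212 | 0.281 |
| $c=1000$ | 0.041 | 0.058 | 0.070 |

**Remark 4.2.** Correlations between features can lower the threshold further, for any $K$. The proof of Proposition 4.1 only needs a bound on $\|U^\top x^j\|$ for $j\notin S$. By (4.3) and (4.4), we may therefore replace $\Lambda$ throughout by
$$\max_{|S|=K}\ \max_{j\notin S}\ \inf_{t\in\mathbb R^S}\Big\{\Big\|x^j-\sum_{l\in S}t_lx^l\Big\|_{[\Theta]}+\gamma\|t\|_1\Big\}\le\Lambda.$$

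## 5. OPTIMALITY OF THE CONSTANT

Fix $Y$, $K$ and $\gamma\ge0$.

**Definition 5.1.** Let $\Theta_{\rm glob}$ be the infimum of all $t\ge0$ with the following property: for all $n>K$, all $X\in\mathbb R^{n\times m}$ and all $\rho>\max\{0,t\|X\|_\infty-\gamma\}$, every global minimizer of (2.2) is feasible for (2.1). Define $\Theta_{\rm loc}$ in the same way with local minimizers.

The theorem of [1] says that $\Theta_{\rm glob}\le m$. Theorem 4.1 gives $\Theta_{\rm glob}\le\Theta_{\rm loc}\le\Theta$.

The value of $\mathcal F$ is unchanged when $(X,\gamma,\rho,W)$ is replaced by $(aX,a\gamma,a\rho,W/a)$ with $a>0$. To prove $\Theta_{\rm glob}\ge\rho$, it therefore suffices to find $X$ with $\|X\|_\infty=1$ such that (2.2), with weight $\rho$, has an infeasible global minimizer for all sufficiently small $\gamma\ge0$. The same reduction applies to $\Theta_{\rm loc}$.

For a subspace $L\subset\mathbb R^m$, let
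$$\ell(L):=\min\{\|Y-Z\|_{2,1}\mid\text{the columns of }Z\text{ lie in }L\}.$$

**Proposition 5.1.** *Let $\dim L=K$, $\sigma\in\{-1,1\}^m\setminus L$ and $\theta>0$. Then $\Theta_{\rm glob}\ge\theta$ under the following two conditions.*

(a) *For every $\rho\in(0,\theta)$, there are $b\in\mathbb R^c$ and $Z$ with columns in $L$ such that*
$$\|Y-Z-\sigma b^\top\|_{2,1}+\rho\|b\|<\ell(L).$$

(b) *$L$ has a basis $x^1,\dots,x^K$ such that $\ell\big(\operatorname{span}(\{\sigma\}\cup\{x^l\mid l\ne j\})\big)\ge\ell(L)$ for $j=1,\dots,K$.*

*Moreover, (b) holds if some $K$-dimensional subspace $L'$ with $\sigma\in L'\subset L+\mathbb R\sigma$ satisfies $\ell(L')>\ell(L)$.*

*Proof.* Scale the basis in (b) so that its entries lie in $[-1,1]$, and let $X$ have the rows $x^1,\dots,x^K,\sigma$. By (b), $\mathcal F(W)\ge\ell(L)$ for every feasible $W$. By (a), for $\rho<\theta$ and small $\gamma$, some $W$ satisfies $\mathcal F(W)\le\mathcal F_{\{1,\dots,K\}}(W)<\ell(L)$. Hence all global minimizers are infeasible.

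For the last assertion, consider the $K$-dimensional space of linear functionals on $L+\mathbb R\sigma$ that vanish at $\sigma$. It contains some $\psi$ with $\ker\psi=L'$. We claim that $\ell(\ker\psi')>\ell(L)$ for all $\psi'$ near $\psi$. Otherwise, there are $\psi_\nu\to\psi$ and matrices $Z_\nu$ with columns in $\ker\psi_\nu$ and $\|Y-Z_\nu\|_{2,1}\le\ell(L)$. An accumulation point of $(Z_\nu)$ then shows that $\ell(L')\le\ell(L)$, a contradiction.

Choose a basis $\psi^1,\dots,\psi^K$ of functionals in this neighborhood, and let $x^1,\dots,x^K$ be the dual basis of $L$. The span in (b) is $\ker\psi^j$, so (b) holds. $\square$

**Theorem 5.1.** *Let $K\le c-2$ and $g:=\sum_{k>K}m_k^2$.*

(i) *We have*
$$e^{-1/(4\sqrt K)}\,\Theta\le M+T(g)\le\Theta_{\rm loc}\le\Theta.$$
*In particular, $\Theta_{\rm loc}=\Theta$ if $m_{K+1}=\dots=m_c$.*

(ii) *If all classes have the same size, then $\Theta_{\rm glob}=\Theta_{\rm loc}=\Theta$.*

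*Proof.* (i) Equation (2.3) gives
$$T(g)^2=QR\exp\Big(\operatorname{arsinh}\frac{g-Q^2}{2QR}\Big).$$
Since $\operatorname{arsinh}$ is $1$-Lipschitz, $0\le g\le sR$ and $Q\ge s\sqrt K$, we get
$$\log\frac{T(sR)}{T(g)}\le\frac s{4Q}\le\frac1{4\sqrt K}.$$
This proves the first inequality. Note that $g=sR$ when $m_{K+1}=\dots=m_c$.

For the second inequality, write $T:=T(g)$, $\theta:=M+T$, $S:=\{1,\dots,K\}$ and $C_0:=\bigcup_{k>K}C_k$. Let $X$ have the rows
$$x^k:=\kappa\Big(\mathbf 1_{C_k}-\frac{m_k}T\mathbf 1_{C_0}\Big)\quad(1\le k\le K),\qquad x^{K+1}:=\mathbf 1,$$
where $\kappa>0$ is so small that $\|X\|_\infty=1$. These rows form a basis of the vectors that are constant on each of $C_0,\dots,C_K$. Let $L$ be the span of the first $K$ rows.

A matrix $W$ corresponds bijectively to its fitted values $z_0,\dots,z_K\in\mathbb R^c$ on these sets. Its last row $b$ satisfies
$$\theta b=Tz_0+\sum_{k=1}^Km_kz_k. \tag{5.1}$$
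For $\gamma=0$, we have
$$\mathcal F_S(W)=\sum_{k=1}^Km_k\|e_k-z_k\|+\sum_{k>K}m_k\|e_k-z_0\|+\rho\|b\|.$$

Let $\widehat W$ have the rows $e_1/\kappa,\dots,e_K/\kappa,0$. Its fitted values are $\widehat z_k=e_k$ for $1\le k\le K$ and $\widehat z_0=-T^{-1}\sum_{k=1}^Km_ke_k$. Put $r:=\sqrt{1+Q^2/T^2}$. The vectors $u_k:=(e_k-\widehat z_0)/r$, $k>K$, are linearly independent unit vectors. By (2.3),
$$\Big\|\sum_{k>K}m_ku_k\Big\|^2=\frac{gT^2+R^2Q^2}{T^2+Q^2}=T^2.$$
Thus $h:=T^{-1}\sum_{k>K}m_ku_k$ is a unit vector.

We claim that $\widehat W$ is the only minimizer of $\mathcal F_S$ for $(\gamma,\rho)=(0,\theta)$. Indeed,
$$\mathcal F_S(W)\ge\sum_{k=1}^Km_k\langle h,e_k-z_k\rangle+\sum_{k>K}m_k\langle u_k,e_k-z_0\rangle+\theta\langle h,b\rangle.$$
By (5.1), the right side does not depend on $W$, and equality holds at $\widehat W$. At any minimizer, equality must hold term by term. Then $z_0-\widehat z_0$ is a multiple of both $u_{c-1}$ and $u_c$, so $z_0=\widehat z_0$. Also $z_k=e_k-t_kh$ with $t_k\ge0$, and $b$ is a nonnegative multiple of $h$. Now (5.1) gives $\theta b=-(\sum_km_kt_k)h$, which forces all $t_k$ to vanish. The claim follows, and in particular $\ell(L)=Rr$.

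Next, keep $z_k=e_k$ and take $z_0=\widehat z_0+th$ with small $t>0$. The loss becomes $Rr-tT+O(t^2)$, while $\|b\|=tT/\theta$. Hence condition (a) of Proposition 5.1 holds with $\sigma=\mathbf 1$.

For all $(\gamma,\rho)$, the minimizers of $\mathcal F_S$ have loss at most $\mathcal F_S(0)=m$. As $X^\top$ is injective, they lie in a fixed compact set. They therefore converge to $\widehat W$ as $(\gamma,\rho)\to(0,\theta)$. Near $\widehat W$, the first $K$ rows are nonzero and $\mathcal F=\mathcal F_S$.

Thus, for $\rho<\theta$ close to $\theta$ and all sufficiently small $\gamma$, a minimizer of $\mathcal F_S$ is a local minimizer of $\mathcal F$. By (a), its value is below $\ell(L)$, so its last row is nonzero as well. This proves $\Theta_{\rm loc}\ge\theta$.

(ii) Now $\theta=\Theta$ and $T=s\tau$. By (2.4),
$$\big(\ell(L)/s\big)^2=N^2+\frac{KN^2}{\tau^2}=N^2-N+K+\tau^2. \tag{5.2}$$
It remains to find a subspace $L'$ as in Proposition 5.1. Put $\delta:=0$ for even $K$ and $\delta:=1$ for odd $K$. Let $L'$ consist of the vectors in $L+\mathbb R\mathbf 1$ whose values $\xi_0,\dots,\xi_K$ on $C_0,\dots,C_K$ satisfy
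$$\delta\xi_0+\sum_{k=1}^K(-1)^k\xi_k=0.$$
This subspace has dimension $K$ and contains $\mathbf 1$. With $p:=\sum_{k=1}^K(-1)^ke_k$, the triangle inequality gives
$$\ell(L')/s\ge\min_{z_0}\Big\{\|p+\delta z_0\|+\sum_{k>K}\|e_k-z_0\|\Big\}.$$

By convexity and symmetry, we may assume that the last $N$ coordinates of $z_0$ are equal. Let $d$ be the distance from $z_0$ to $N^{-1}\sum_{k>K}e_k$. Then
$$\|p+\delta z_0\|\ge\sqrt{K+\delta/N}-\delta d$$
and, by the Cauchy–Schwarz inequality,
$$\sum_{k>K}\|e_k-z_0\|=N\sqrt{d^2+1-1/N}\ge\delta d+\sqrt{(N^2-\delta)(1-1/N)}.$$
Add these bounds, square, and compare with (5.2). We see that $\ell(L')>\ell(L)$ provided that
$$\tau^2+\delta\Big(1-\frac2N\Big)<2\sqrt{\Big(K+\frac\delta N\Big)(N^2-\delta)\Big(1-\frac1N\Big)}. \tag{5.3}$$

We verify (5.3) in four cases. For $K\ge2$, inequality (2.5) implies $\tau^2<N\sqrt{2K}$.

- If $K=1$, then (5.3) reads $\tau^2<2N-1$. This holds because $t^2+(1-N)t-N^2$ takes the value $N^2-N>0$ at $t=2N-1$.
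- If $K$ is even, the right side is $2\sqrt{KN(N-1)}\ge N\sqrt{2K}>\tau^2$.
- If $K\ge3$ is odd and $N=2$, the left side is $\tau^2<N^2=4$, and the right side exceeds $\sqrt{6K}>4$.
- If $K\ge3$ is odd and $N\ge3$, the right side is at least $N\sqrt{64K/27}>\frac32N\sqrt K$. Since $1-2/N\le N/8$, the left side is less than $N(\sqrt{2K}+\frac18)<\frac32N\sqrt K$.

Proposition 5.1 now gives $\Theta_{\rm glob}\ge\Theta$. $\square$

We finish with the range $K\ge c-1$, in which $\Theta=m$.

**Theorem 5.2.** (i) *If $c\le K<m$ and $m_c\ge3$, then $\Theta_{\rm glob}=\Theta_{\rm loc}=m$.*

(ii) *If $K=c-1$, then $\Theta_{\rm loc}=m$. If, in addition, $c$ is even and the classes have equal size, then $\Theta_{\rm glob}=m$.*

*Proof.* For $\eta\in[-1,1]^m$, we have $\|Y-Z\|_{2,1}\ge\|(Y-Z)^\top\eta\|$. Hence
$$\eta\in[-1,1]^m,\quad\eta\perp L\quad\Longrightarrow\quad\ell(L)\ge\|Y^\top\eta\|. \tag{5.4}$$
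Let $\sigma\in\{-1,1\}^m$ satisfy $b:=Y^\top\sigma/m\ne0$. The columns of $Z_\sigma:=Y-\sigma b^\top$ are orthogonal to $\sigma$. If $L\subset\sigma^\perp$ contains these columns, then (5.4) and the choice $Z=Z_\sigma$ give
$$\ell(L)=\|Y^\top\sigma\|=m\|b\|.$$
For such an $L$, condition (a) of Proposition 5.1 holds with $\theta=m$ and $Z=Z_\sigma$.

(i) Choose $\sigma$ whose sums $\nu_k$ over the classes satisfy $\nu_1\in\{1,2\}$ and $\nu_k\in\{0,1\}$ for $k\ge2$, according to the parity of $m_k$. Since $c\le K\le m-1$, there is a subspace $L$ as above with $\dim L=K$.

Let $\eta\in\{0,1\}^m$ vanish at exactly $\nu_k$ indices of each $C_k$, all of which have $\sigma_i=1$. Then $\eta\perp\sigma$. Moreover, $m_k-\nu_k\ge\nu_k$, with strict inequality for $k\ge2$, so $\|Y^\top\eta\|>\|Y^\top\sigma\|$.

The subspace $L':=(L+\mathbb R\sigma)\cap\eta^\perp$ contains $\sigma$, and $\ell(L')>\ell(L)$ by (5.4). In particular, $L'$ does not contain $L$, so $\dim L'=K$. Proposition 5.1 applies.

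(ii) Take $\sigma=\mathbf 1$. Let $L$ consist of the vectors that are constant on each class and orthogonal to $\mathbf 1$. Let $X$ have the rows $\mathbf 1_{C_k}-(m_k/m)\mathbf 1$ for $k<c$, followed by $\mathbf 1$. The unique solution $\widehat W$ of $X^\top W=Y$ has the rows $e_1-e_c,\dots,e_{c-1}-e_c,b$.

For $S=\{1,\dots,c-1\}$, $\gamma=0$ and $\rho<m$, we have
$$\mathcal F_S(W)\ge m\|b-w^c\|+\rho\|w^c\|\ge\rho\|b\|=\mathcal F_S(\widehat W).$$
Equality forces $w^c=b$ and zero loss, so $\widehat W$ is the only minimizer. All its rows are nonzero, and the last one is strictly the shortest. As in Theorem 5.1, the minimizers of $\mathcal F_S$ for small $\gamma$ are close to $\widehat W$. They are therefore infeasible local minimizers of $\mathcal F$, and $\Theta_{\rm loc}=m$.

Finally, let $c$ be even and the classes have equal size. The sign vectors in $L$ span $L$, because their differences include all $2(\mathbf 1_{C_k}-\mathbf 1_{C_l})$. Choose a basis $\eta^1,\dots,\eta^K$ of such vectors, and let $x^1,\dots,x^K$ be the dual basis of $L$. Each $\eta^j$ is orthogonal to $\mathbf 1$ and to $x^l$ for $l\ne j$, and $\|Y^\top\eta^j\|=\|Y^\top\mathbf 1\|=\ell(L)$. By (5.4), condition (b) of Proposition 5.1 holds, and so $\Theta_{\rm glob}=m$. $\square$

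## 6. CONCLUSIONS

In this paper, we lowered the exact penalty threshold of [1] from $m\|X\|_\infty-\gamma$ to $\Theta\|X\|_\infty-\gamma$ when $K\le c-2$. We also obtained a feature-dependent version that improves the Lipschitz threshold (1.2). For classes of equal size, (1.3) is the best possible coefficient of $\|X\|_\infty$ for both global and local minimizers.

Three questions remain open. For unequal classes and $K\le c-2$, we have in general determined $\Theta_{\rm loc}$ only within a factor $e^{1/(4\sqrt K)}$, and we have bounded $\Theta_{\rm glob}$ only from above. For $K=c-1$, we have determined $\Theta_{\rm glob}$ only for an even number of equal classes. Lastly, we have not optimized the additive term $-\gamma$.
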